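# Data-Driven Moving Horizon Estimators for Linearly Parameterized Nonlinear Systems with Rate-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies moving horizon estimation for observable, globally Lipschitz nonlinear systems that are unknown linear combinations of known smooth functions. The offline data are $N$ Gaussian-driven input-output segments, each with one noisy state sample. We design a data-driven moving horizon estimator (DDMHE) and compare it with the estimator that knows the model. Both solve nonconvex problems globally, and their minimizers can jump. We prove that the mean and the mean square of the distance between the two estimates are nevertheless $\mathcal O(N^{-1/2})$, uniformly in time and with high probability. This holds for a small fixed prior weight, a prior formed from data preceding the window, and inputs that do not react to the Gaussian measurement noise within the window. Both rates are unimprovable over this class, even with unlimited online data. In particular, the worst-case root-mean-square gap has order $N^{-1/4}$, whereas $N^{-1/2}$ is attained for unconstrained linear systems. The results extend the linear performance-gap theorem of Duan, He, Lv and Wen.

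## I. Introduction

A moving horizon estimator (MHE) recovers the state of a plant by fitting a model to a sliding window of measurements. Its main attraction is that it accepts constraints and nonlinear dynamics [2], [3]. When the model must be learned, a basic question is how much data the resulting estimator needs in order to behave like the one that knows the model.

For linear systems, finite-sample guarantees are available for learned Kalman filters [4], [5], and robust stability is known for MHEs built directly from data [6]. The closest work to ours is that of Duan, He, Lv and Wen [1]. They learn an unconstrained linear MHE from $N$ input-output segments with one noisy state sample each. Their main result [1, Theorem 2] bounds the expected distance to the model-based MHE (MBMHE) by $\mathcal O(N^{-1/2})$, and they leave nonlinear systems open.

For nonlinear systems, MHEs have been combined with Gaussian processes [7], uncertain parametric models [8] and kernel predictors [9]. These works bound the distance to the true state. Such a bound contains the online noise, so it does not show that the gap to the MBMHE vanishes with more data. Local analyses of nonlinear moving horizon problems assume small noise [10]. Finite-sample results for nonlinear identification [11], [12] control the model, but not the minimizers of a cost built from it.

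The last step is the main obstacle. With Gaussian noise, the cost can have distant, nearly tied minima, and an arbitrarily small model error can select a different one. The resulting jump then enters later windows through the prior. We show that the measurement noise makes such jumps rare enough to preserve the rate. The contributions are as follows.

1. For observable Lipschitz systems with known dictionaries and known Gaussian noise levels, we learn the MHE parameters at rate $N^{-1/2}$ (**Proposition 1**). The segments may be independent, or cut from one stationary trajectory of a dissipative plant. The method avoids a bias that state measurement noise causes in [1].
2. We prove an $\mathcal O(N^{-1/2})$ mean and mean-square gap for the nonconvex DDMHE, under any closed constraint set that contains the true state (**Theorem 2**). The prior weight must be small, the prior must be suitably lagged, and fast output feedback is excluded. For unconstrained linear systems, we obtain the rate stated in [1] against the same benchmark, with its two norm conditions replaced by one spectral-radius condition.
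3. We exhibit a family of three-state systems on which no estimator has a smaller order of mean or mean-square gap (**Theorem 3**).

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|a\|_W^2=a^TWa$, and $a_{[s,t]}$ stacks $a_s,\dots,a_t$. The Jacobian in $x$ is $\partial_x$. The letter $K$ denotes a positive constant that may change from line to line. It may depend on the plant, the horizon, the weight $W$ and the constants in the assumptions. It does not depend on $N$, the confidence parameter $\delta$, time, the sampling instants, the constraint set or, unless stated, the prior weight $\alpha$.

## II. Problem Formulation

### A. System Description

Consider

$$
\begin{aligned}
x_{k+1}&=f_\theta(x_k,u_k)+\omega_k, & f_\theta(x,u)&=\Theta_f\,\phi(x,u),\\
y_k&=g_\theta(x_k)+\nu_k, & g_\theta(x)&=\Theta_g\,\psi(x),
\end{aligned}\tag{1}
$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. The dictionaries $\phi,\psi$ are known. The vector $\theta$ lists the entries of $\Theta_f,\Theta_g$, and its true value $\theta_0$ is unknown. We drop the subscript when $\theta=\theta_0$.

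**Assumption 1.** The components of $\phi$ are linearly independent functions, and so are those of $\psi$. Both dictionaries and their Jacobians in $x$ are continuous. The Jacobians are bounded and Lipschitz in $x$, uniformly in $u$, and $\|\phi(0,u)\|/(1+\|u\|)$ is bounded.

Fix a horizon $L\ge1$ and positive constants $\sigma_u,\sigma_\omega,\sigma_\nu$. By *Gaussian excitation* we mean that $u_k\sim\mathcal N(0,\sigma_u^2I)$, $\omega_k\sim\mathcal N(0,\sigma_\omega^2I)$, $\nu_k\sim\mathcal N(0,\sigma_\nu^2I)$ and the initial state are all independent.

Let $f_\theta^j(x,\mathbf u)$ be the noise-free state $j$ steps after $x$ under the inputs $\mathbf u$. Let $\Psi_\theta(x,\mathbf u)$ stack $g_\theta(f_\theta^j(x,\mathbf u))$ for $j=0,\dots,L$. Let $M_\theta(a)$ be the mean of $y_{[0,L-1]}$ under Gaussian excitation with $x_0\sim\mathcal N(a,\sigma_\omega^2I)$.

**Assumption 2.** There is $\gamma>0$ such that, for all $x,x',\mathbf u$,

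$$
\|\Psi(x,\mathbf u)-\Psi(x',\mathbf u)\|\ge\gamma\|x-x'\|,\qquad \|M(x)-M(x')\|\ge\gamma\|x-x'\|.\tag{2}
$$

**Remark 1.** Condition (2) is uniform observability, from noise-free outputs and from mean outputs. It concerns only the true plant. The *linear case* is $\phi=(x,u)$ and $\psi=x$, so that $f=Ax+Bu$ and $g=Cx$. For $L\ge n$, (2) then says that $(C,A)$ is observable. Section V gives nonlinear examples.

### B. Data Collection

As in [1], the offline data are $N$ segments

$$
z_i=\big(x_{0,i}+\chi_i,\ u_{[0,L-1],i},\ y_{[0,L],i}\big),\qquad i=1,\dots,N.\tag{3}
$$

Here $x_{0,i}$ is the true state at the start of segment $i$. The errors $\chi_i\sim\mathcal N(0,\sigma_\chi^2I)$ are independent of each other and of all other variables.

**Assumption 3.** The data are generated under Gaussian excitation, the levels $\sigma_u,\sigma_\omega,\sigma_\nu,\sigma_\chi$ are known, and one of the following holds.

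(a) The segments are independent, with $x_{0,i}\sim\mathcal N(0,\sigma_x^2I)$ for a known $\sigma_x>0$.

(b) The segments are deterministic disjoint intervals $[h_i,h_i+L]$, $h_1<h_2<\cdots$, of one stationary trajectory. The map $f$ is *dissipative*: for some $P\succ0$, $\rho\in(0,1)$ and $b_0>0$,

$$
\|f(x,u)\|_P\le\rho\|x\|_P+b_0(1+\|u\|)\quad\text{for all }x,u.\tag{4}
$$

Case (a) corresponds to the sampling model analyzed in [1] and needs no stability. Case (b) allows, for example, a stable linear part plus a bounded nonlinearity, so the plant may have several equilibria.

### C. Problem Statement

The state is to be estimated along an online trajectory that is independent of the offline data. We are given an initial guess $\bar x_0$ and a closed, possibly nonconvex, set $\mathbb X\subseteq\mathbb R^n$. Let $\mathcal F_t=\sigma(x_{[0,t]},u_{[0,t-1]},\nu_{[0,t]})$ and $\omega_{-1}=x_0-\bar x_0$.

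**Assumption 4.** Online, $x_t\in\mathbb X$ and the $\nu_t$ are i.i.d. $\mathcal N(0,\sigma_\nu^2I)$. There are $\pi_1,\pi_2>0$ such that, for all $t\ge0$,

$$
\mathbb E(\|x_t\|^2+\|u_t\|^2)\le\pi_1,\qquad \mathbb E\big[e^{\|\omega_t\|^2/\pi_2}\mid\mathcal F_t\big]\le2,\qquad \mathbb E\,e^{\|\omega_{-1}\|^2/\pi_2}\le2 .
$$

The moment bound is that of [1, Assumption 2]. The other two bounds cover Gaussian noise, and also bounded noise, which leaves room for constraints. The next assumption is not needed for the linear result.

**Assumption 5.** For every $t\ge L$, $\nu_{[t-L,t]}$ is independent of $(x_{[0,t]},u_{[0,t-1]},\nu_{[0,t-L-1]})$.

For independent noise sources, this allows open-loop inputs, feedback from other sensors, and output feedback delayed by at least $L$ steps.

Choose a prior weight $\alpha\ge0$, a lag $d\in\{1,\dots,L+1\}$, and a locally Lipschitz map $\theta\mapsto W_\theta\succ0$. Throughout, $t=k+L$. At time $t$, the estimator $\mathrm{MHE}(\theta)$ estimates $x_k$ by a global minimizer $\hat x_k$ over $\mathbb X$ of

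$$
J_{\rm on}(x)=\alpha\|x-\bar x_k\|^2+\big\|y_{[k,t]}-\Psi_\theta(x,u_{[k,t-1]})\big\|_{W_\theta}^2,\tag{5}
$$

where

$$
\bar x_k=\begin{cases}f_\theta^k(\bar x_0,u_{[0,k-1]}),&k<d,\\ f_\theta^d(\hat x_{k-d},u_{[k-d,k-1]}),&k\ge d.\end{cases}\tag{6}
$$

Ties are broken by any measurable rule based on $u_{[0,t-1]}$ and $y_{[0,t]}$. The MBMHE is $\mathrm{MHE}(\theta_0)$, and its variables carry the superscript $\rm m$.

**Remark 2.** For $d=1$, (5)–(6) is a weighted form of the nonlinear MHE of [3]. For $d=L+1$, the prior uses no measurement from the current window, in the spirit of the filtering update of [2].

In the linear case, $y_{[k,t]}=Gx_k+Hu_{[k,t-1]}+F\omega_{[k,t-1]}+\nu_{[k,t]}$, where $G$ is the observability matrix and $H,F$ are block Toeplitz. The choices $d=1$, $\mathbb X=\mathbb R^n$ and $W=(\sigma_\nu^2I+\sigma_\omega^2FF^T)^{-1}$ give exactly the MBMHE of [1, (23)].

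**Problem 1.** Design an estimator from (3) without knowing $\theta_0$, and determine how fast its distance to the MBMHE can decrease with $N$.

## III. DDMHE Design

The state samples are noisy and enter (1) nonlinearly, so regressing outputs on them is generally biased. We match the distribution of a whole segment instead. This is minimum distance estimation with characteristic functions [13], or equivalently with a Gaussian-kernel discrepancy [14], [15].

In case (a), let $\mathcal T$ be the whole parameter space and $\mu_\theta=\mathcal N(0,\sigma_x^2I)$. In case (b), let $\mathcal T$ be the set of $\theta$ for which $f_\theta$ is dissipative, and let $\mu_\theta$ be the stationary state law, which exists by Lemma 2.

Let $c_\theta(\xi)$ be the characteristic function of a segment generated by the model $\theta$ from $x_0\sim\mu_\theta$. Let $\mathcal H$ be the $L^2$ space of the standard Gaussian measure in $\xi$. For $\delta\in(0,1)$, define

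$$
\hat c(\xi)=\frac1N\sum_{i=1}^Ne^{\mathrm i\xi^Tz_i},\qquad \lambda=\sqrt{\frac{\log(2/\delta)}N},\qquad J_{\rm off}(\theta)=\|\hat c-c_\theta\|_{\mathcal H}+\lambda\|\theta\|.\tag{7}
$$

The penalty removes the need for a known bound on $\theta_0$.

> **Algorithm 1 (DDMHE).**
>
> 1. Offline, choose measurably $\hat\theta\in\mathcal T$ with $J_{\rm off}(\hat\theta)\le\inf_{\mathcal T}J_{\rm off}+\lambda$.
> 2. For $t=L,L+1,\dots$, compute $\bar x_k$ and $\hat x_k$ from (5)–(6) with $\theta=\hat\theta$.

**Remark 3.** A new offline step is needed even in the linear case. The proof of [1, Proposition 1] treats $\chi_i$ as independent of the *measured* state $x_{0,i}+\chi_i$. If $\chi_i$ is independent of the *true* state, as here, the law of large numbers shows that the least-squares estimate of $G$ in case (a) tends to $\kappa G$, where $\kappa=\sigma_x^2/(\sigma_x^2+\sigma_\chi^2)$. This is the familiar errors-in-variables bias [16].

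For example, take $n=m=p=L=1$, $A=B=0$, $C=\sigma_\nu=1$ and $\sigma_\chi>0$. The estimate of [1] tends to $\kappa y_k/(\kappa^2+\alpha)$, while the MBMHE is $y_k/(1+\alpha)$. They differ unless $\alpha=\kappa$, and by continuity the gap persists for small $A\ne0$.

## IV. DDMHE Performance Analysis

The confidence level $1-\delta$ refers to the offline data. Expectations in Theorems 1–3 are over the online trajectory, with the offline data fixed.

### A. Sample Complexity for Learning DDMHE Parameters

**Proposition 1.** Under Assumptions 1–3, for every $N\ge1$ and $\delta\in(0,1)$,

$$
\|\hat\theta-\theta_0\|\le K\lambda\tag{8}
$$

with probability at least $1-\delta$. In case (a), one constant $K$ serves any compact set of true parameters that satisfy Assumption 2.

The proof is in Section VII-B.

### B. Boundedness of the DDMHE Estimation Error

With $u_{-1}=0$, define the discounted noise and signal levels

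$$
R_t=\sum_{j=0}^t2^{j-t}(\|\omega_{j-1}\|+\|\nu_j\|),\qquad Z_t=1+\sum_{j=0}^t2^{j-t}(\|x_j\|+\|u_{j-1}\|).\tag{9}
$$

**Theorem 1.** Under Assumptions 1–4, there are $\alpha_0,N_0,K>0$ with the following property. If $\alpha\le\alpha_0$ and $N\ge N_0\log(2/\delta)$, then with probability at least $1-\delta$ all online minimizers in Algorithm 1 exist and

$$
\|\hat x_k-x_k\|\le K(R_{k+L}+\lambda Z_{k+L})\quad\text{for all }k\ge0.\tag{10}
$$

In particular, the mean-square estimation error is bounded uniformly in time.

The proof, in Section VII-C, follows the cost-comparison method of [3]. The term $R_{k+L}$ does not decrease with $N$, so the gap requires a different argument.

### C. Finite-Sample Performance Gap of the DDMHE

Let $D_k=\|\hat x_k-\hat x_k^{\rm m}\|$. This is also the distance between the two estimation errors, which is the quantity bounded in [1, Theorem 2].

Let $S_d$ select the last $d$ output blocks of a window. These are the measurements that the prior has not used. Call the lag $d$ *informative* if, for some $\gamma'>0$ and all $x,x',\mathbf u$,

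$$
\big\|S_dW\big(\Psi(x,\mathbf u)-\Psi(x',\mathbf u)\big)\big\|\ge\gamma'\|x-x'\|.\tag{11}
$$

By Assumption 2, **the lag $d=L+1$ is always informative**. The lag $d=1$ is informative, for example, if $W=I$ and the maps $g$ and $f(\cdot,u)$ are uniformly bi-Lipschitz.

**Theorem 2.** Let Assumptions 1–4 hold. In each case below, there are positive constants $\alpha_0,N_0,K$ such that the bound holds with probability at least $1-\delta$ whenever $N\ge N_0\log(2/\delta)$.

1. If Assumption 5 holds, $d$ is informative and $\alpha\le\alpha_0$, then
$$
\sup_{k\ge0}\ \mathbb E\big(D_k+D_k^2\big)\le K\sqrt{\frac{\log(2/\delta)}N}.\tag{12}
$$
2. If Assumption 5 holds and $\alpha\le\alpha_0$, then for every lag, $\sup_k\mathbb E(D_k+D_k^2)\le K(\lambda+\alpha)$. Thus (12) holds for every lag if also $\alpha\le N^{-1/2}$.
3. In the linear case with $\mathbb X=\mathbb R^n$ and $d=1$, let $\alpha\ge0$ be any weight for which $T=\alpha(\alpha I+G^TWG)^{-1}A$ has spectral radius below one. Then $\sup_k(\mathbb ED_k^2)^{1/2}\le K\lambda$. Here $N_0$ and $K$ may depend on $\alpha$.

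The proof is in Section VII-D. Part 1 is the main result. It assumes neither convexity, nor uniqueness of minimizers, nor small noise. It shows that $\mathcal O(\epsilon^{-2}\log(2/\delta))$ state samples suffice for a mean gap $\epsilon\le1$.

Part 3 gives the conclusion of [1, Theorem 2] for Algorithm 1, at every time and also for data from one trajectory. That theorem requires $\|T\|<1$ and the same inequality for the learned matrix.

### D. Optimality of the Rate

The mean-square gap is $\mathcal O(N^{-1})$ in part 3, but only $\mathcal O(N^{-1/2})$ in part 1. This loss cannot be avoided. For $\beta\in[1,2]$, let $\tau=(1+\beta^2)^{-1/2}$ and

$$
f(x,u)=\begin{bmatrix}0\\ \beta x^{(3)}\\0\end{bmatrix},\qquad g(x)=\begin{bmatrix}x^{(1)}+\tau x^{(2)}\\ \sqrt{1+(x^{(1)})^2}\\ \tau x^{(2)}\end{bmatrix}.\tag{13}
$$

Use the dictionaries $\phi=(x,u)$ and $\psi=(x,\sqrt{1+(x^{(1)})^2})$, and case (a) with all variances equal to one. Take $L\ge2$, $d=L+1$, $W_\theta=I$, $\mathbb X=\mathbb R^3$ and $\bar x_0=0$. Online, let $u_k=0$ and $x_0\sim\mathcal N(0,\operatorname{diag}(1,1+\beta^2,1))$, with independent standard Gaussian noises.

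**Theorem 3.** The family (13) satisfies Assumptions 1–5. For every fixed $\alpha>0$, there is $\underline K>0$ with the following property. Let $N\ge1$, and let $\tilde x_0,\tilde x_1,\dots$ be any measurable functions of the offline data and the entire online input-output record. Then, for some $\beta\in[1,2]$, with offline probability at least $1/3$,

$$
\limsup_{k\to\infty}\ \mathbb E\|\tilde x_k-\hat x_k^{\rm m}\|^q\ge\underline K\,N^{-1/2},\qquad q=1,2.\tag{14}
$$

The proof is in Section VII-E. The constants in (12) are uniform on this family, by Proposition 1 and the uniform validity of the assumptions. Hence, for fixed $\alpha\in(0,\alpha_0]$ and $\delta<1/3$, its minimax mean gap has order $N^{-1/2}$ and its minimax root-mean-square gap has order $N^{-1/4}$.

## V. Examples

We verify Assumption 2 for two standard classes. Let Assumption 1 hold with $g(x)=Cx$ and $f(x,u)=Ax+\tilde f(x,u)$, where $(C,A)$ is observable and $L\ge n$. Consider two trajectories with the same inputs and noises and with initial difference $\Delta$.

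*Output injection.* Suppose that $\tilde f$ depends on $x$ only through $Cx$. Variation of constants gives

$$\|y_l-y_l'-CA^l\Delta\|\le K\sum_{j<l}\|y_j-y_j'\|.$$

*Triangular systems.* Suppose that $Cx=x^{(1)}$, that $A$ is the upper shift matrix, and that $\tilde f^{(j)}$ depends on $x$ only through $x^{(1)},\dots,x^{(j)}$. The nonlinearities may thus involve unmeasured states. Induction on $l$ gives, for $j+l\le n$,

$$|x_l^{(j)}-x_l'^{(j)}-\Delta^{(j+l)}|\le K\sum_{i<j+l}|\Delta^{(i)}|.$$

In both classes, it follows that

$$
\|y_l-y_l'-CA^l\Delta\|\le K\sum_{j<l}\|CA^j\Delta\|,\qquad 0\le l<n.\tag{15}
$$

This holds for every noise realization, so it also holds for the mean of $y_l-y_l'$. Solving (15) successively bounds each $\|CA^l\Delta\|$ by a constant times the output differences, or their means. Observability then gives both parts of (2).

For instance, take the series elastic actuator used in [1], discretize it by Euler's method, and add a gravity torque proportional to the sine of the measured joint angle. The result is an output-injection system, and Theorem 2 applies with all physical coefficients unknown whenever Assumptions 3–5 hold.

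## VI. Conclusion

Under Assumptions 1–5, with a small prior weight and an informative lag, a nonlinear DDMHE approaches its model-based counterpart at rate $N^{-1/2}$ in mean and in mean square. Neither rate can be improved over this class.

The results have the following limits. The constants are not explicit, and no efficient method for the two nonconvex optimizations is claimed. For a noninformative lag and fixed $\alpha>0$, our nonlinear bound retains a term of order $\alpha$. The nonlinear result does not cover fast output feedback, or MHEs that propagate estimated process noise through the nonlinear dynamics.

## VII. Appendix

### A. Three Basic Lemmas

**Lemma 1.** Let Assumption 1 hold and $\|\theta-\theta_0\|\le\varepsilon\le1$. If $\Pi_\theta$ is $\Psi_\theta$ or $f_\theta^j$ with $j\le L+1$, then at every $(x,\mathbf u)$,

$$
\|\partial_x\Pi_\theta\|\le K,\qquad \|\Pi_\theta-\Pi\|+\|\partial_x\Pi_\theta-\partial_x\Pi\|\le K\varepsilon(1+\|x\|+\|\mathbf u\|).
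$$

*Proof.* Put $s=1+\|x\|+\|\mathbf u\|$. All iterates have norm at most $Ks$. Hence $\|f_\theta^{j+1}-f^{j+1}\|\le K\|f_\theta^j-f^j\|+K\varepsilon s$, and likewise for the outputs. This bounds $\Pi_\theta-\Pi$. Each block of the Jacobian is a product of at most $L+1$ bounded factors. Corresponding factors differ by at most $K\varepsilon+K\|f_\theta^j-f^j\|\le K\varepsilon s$. ∎

**Lemma 2.**

(i) [17, Theorem 16.0.1] Suppose that a Markov kernel $Q$ on $\mathbb R^n$ has a positive continuous density. Suppose also that $QV\le\rho V+b$ for some $\rho<1$, $b<\infty$ and continuous $V\ge1$ with compact sublevel sets. Then $Q$ has a unique stationary law $\mu$, and $\|Q^j(x,\cdot)-\mu\|_V\le K\varrho^jV(x)$ for some $\varrho<1$. Here $\|\eta\|_V=\int V\,d|\eta|$.

(ii) [18, Theorem 2] For a stationary, irreducible, aperiodic and geometrically ergodic Markov chain, there is $M_0$ with the following property. If a function $\Gamma$ of finitely many coordinates changes by at most $l_j$ when coordinate $j$ is changed, then

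$$\mathbb P(|\Gamma-\mathbb E\Gamma|>s)\le2\exp\Big(-s^2\big/\big(M_0\textstyle\sum_jl_j^2\big)\Big).$$

For independent coordinates, this is McDiarmid's inequality, with $M_0=1/2$.

The idea that a random linear term stabilizes nonconvex minimizers in expectation comes from online learning [19], [20]. The next lemma is a variant of the stability estimate of Suggala and Netrapalli [20]. The form given here lets the competing point depend arbitrarily on the random term.

**Lemma 3.** On a set $\mathcal S$, let $J_v(x)=a(x)-v^Ts(x)$, where $a\ge0$, $s(x)\in\mathbb R^\ell$ and $\|s(x)\|\le b$. Let $r>0$, and let $\mathcal B\subseteq[-j,j]^\ell$ be measurable. For each $v\in\mathcal B$, suppose that $x_v$ minimizes $J_v$ on $\mathcal S$ and that $x_v'\in\mathcal S$ satisfies

$$
J_v(x_v')-J_v(x_v)\le r\|\Delta_v\|,\qquad \Delta_v=s(x_v')-s(x_v),
$$

with $\Delta_v$ measurable. Then $\int_{\mathcal B}\|\Delta_v\|\,dv\le8\ell^2(2j)^{\ell-1}br$.

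*Proof.* The function $\Phi(v)=-\inf_{\mathcal S}J_v$ is finite, convex and $b$-Lipschitz on $\mathbb R^\ell$. Testing with $x_v'$ and $x_v$ gives, for every $w$,

$$
\Phi(v+w)\ge\Phi(v)-r\|\Delta_v\|+w^Ts(x_v'),\qquad \Phi(v-w)\ge\Phi(v)-w^Ts(x_v).
$$

Put $h=2\sqrt\ell\,r$. For some coordinate vector $\mathbf e_i$ and some sign, $w=\pm h\mathbf e_i$ satisfies $w^T\Delta_v\ge2r\|\Delta_v\|$. Add the two inequalities. Since second differences of a convex function are nonnegative,

$$
r\|\Delta_v\|\le\sum_{i=1}^\ell\big[\Phi(v+h\mathbf e_i)+\Phi(v-h\mathbf e_i)-2\Phi(v)\big].
$$

Along a line parallel to $\mathbf e_i$, the second derivative of $\Phi$ is a nonnegative measure of mass at most $2b$. The $i$th bracket is its convolution with $(h-|\cdot|)_+$, so it integrates along that line to at most $2bh^2$. Integrating over the other coordinates gives $r\int_{\mathcal B}\|\Delta_v\|\,dv\le\ell(2j)^{\ell-1}2bh^2$. ∎

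### B. Proof of Proposition 1

In case (b), let $Q_\theta$ be the state transition kernel under Gaussian excitation, and let $V(x)=1+\|x\|_P$. Gaussian process noise and (4) give the hypotheses of Lemma 2(i). In case (a), put $V(x)=1+\|x\|$. In both cases, $\mu=\mu_{\theta_0}$ has a positive density and $\int V\,d\mu<\infty$.

**Step 1: concentration.** In case (b), segment $i'>i$ starts at least $i'-i$ steps after segment $i$ ends. By Lemma 2(i), the covariance of $e^{\mathrm i\xi^Tz_i}$ and $e^{\mathrm i\xi^Tz_{i'}}$ has modulus at most $K\varrho^{i'-i}$, uniformly in $\xi$. In case (a), it is zero. Thus $\mathbb E\|\hat c-c\|_{\mathcal H}^2\le K/N$.

Changing one segment changes $\|\hat c-c\|_{\mathcal H}$ by at most $2/N$. In case (a), apply Lemma 2(ii) to the segments. In case (b), attach an independent state measurement error to every instant, and consider the chain formed by this error and $(x_k,u_k,\nu_k)$. It inherits irreducibility, aperiodicity and geometric ergodicity from the state chain, and only $N(L+1)$ of its coordinates are used. Lemma 2(ii) therefore gives, in both cases,

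$$
\|\hat c-c\|_{\mathcal H}\le K_1\lambda\tag{16}
$$

with probability at least $1-\delta$.

Put $r_0=K_1+\|\theta_0\|+1$. On the event (16), $J_{\rm off}(\hat\theta)\le r_0\lambda$. Hence $\|\hat\theta\|\le r_0$ and $\|c_{\hat\theta}-c\|_{\mathcal H}\le(K_1+r_0)\lambda$. It suffices to prove that, for every $r>0$, there is $K_r$ with

$$
\|\theta-\theta_0\|\le K_r\|c_\theta-c\|_{\mathcal H}\qquad(\theta\in\mathcal T,\ \|\theta\|\le r).\tag{17}
$$

Suppose that (17) fails. Then there is a bounded sequence $\theta_j\in\mathcal T$ with $\varepsilon_j=\|\theta_j-\theta_0\|>0$ and $\|c_{\theta_j}-c\|_{\mathcal H}/\varepsilon_j\to0$.

Let $\tilde z=(x_0,\mathbf u,Y)$ be a segment without measurement errors, where $Y$ stacks $g_\theta(x_0),\dots,g_\theta(x_L)$. Its characteristic function $\tilde c_\theta$ differs from $c_\theta$ by a nonvanishing factor that does not depend on $\theta$. Along a subsequence,

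$$
\theta_j\to\theta_\infty,\qquad \frac{\theta_j-\theta_0}{\varepsilon_j}\to\dot\theta,\qquad \frac{\tilde c_{\theta_j}(\xi)-\tilde c(\xi)}{\varepsilon_j}\to0\ \text{ for almost every }\xi,\tag{18}
$$

with $\|\dot\theta\|=1$.

**Step 2: a shift identity.** By the chain rule, $Y$ is continuously differentiable in $(\theta,x_0)$. For bounded $\theta$, both $Y$ and these derivatives are bounded by $K(1+\|x_0\|+\|\mathbf u\|+\|\omega_{[0,L-1]}\|)$. Define

$$q_{\theta,l}(x,u)=\mathbb E_\theta[g_\theta(x_l)\mid x_0=x,\ u_0=u].$$

By dominated convergence, $q_{\theta,l}$ and $M_\theta$ can be differentiated under the expectation. They and their derivatives in $(\theta,x)$ are continuous. The Markov property gives

$$
q_{\theta,0}=g_\theta,\qquad M_\theta(a)=\big(\mathbb E\,q_{\theta,l}(a+\omega,u)\big)_{l=0}^{L-1},\qquad \big(q_{\theta,l}\big)_{l=1}^{L}=M_\theta\circ f_\theta,\tag{19}
$$

where the middle expectation is over independent Gaussian $\omega$ and $u$.

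**Step 3: $\theta_\infty=\theta_0$.** By (18), $\tilde c_{\theta_j}\to\tilde c$ almost everywhere. Fourier inversion for smooth compactly supported test functions shows that the laws of $\tilde z$ converge weakly to the true law. In particular, $\mu_{\theta_j}\to\mu$ weakly.

Since $Y$ is jointly continuous, the same laws converge to the law generated by $\theta_\infty$ from $x_0\sim\mu$. The two limits coincide, and so do their conditional means. As $(x_0,u_0)$ has a positive density, $q_{\theta_\infty,l}=q_{\theta_0,l}$ everywhere.

By (19), $g_{\theta_\infty}=g$, $M_{\theta_\infty}=M$ and $M\circ f_{\theta_\infty}=M\circ f$. Since $M$ is injective, $f_{\theta_\infty}=f$. Linear independence of the dictionaries gives $\theta_\infty=\theta_0$, so $\varepsilon_j\to0$.

**Step 4: the initial law.** We show that $\eta_j=(\mu_{\theta_j}-\mu)/\varepsilon_j$ satisfies $\|\eta_j\|_V\le K$ for large $j$. In case (a), $\eta_j=0$.

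In case (b), $f_{\theta_j}$ satisfies (4) for large $j$ with the constants $P$, $(1+\rho)/2$ and $b_0+1$. Hence $Q_{\theta_j}V^2\le\rho'V^2+K$ with a common $\rho'<1$, which gives $\int V^2d\mu_{\theta_j}\le K$. Differentiating a Gaussian density in its mean gives

$$\|\mathcal N(a,\sigma_\omega^2I)-\mathcal N(a',\sigma_\omega^2I)\|_V\le K\|a-a'\|(1+\|a\|+\|a'\|).$$

Thus $\|Q_{\theta_j}(x,\cdot)-Q(x,\cdot)\|_V\le K\varepsilon_jV(x)^2$. The measure $\mu_{\theta_j}(Q_{\theta_j}-Q)$ therefore has total mass zero and $V$-norm at most $K\varepsilon_j$. The claim follows from Lemma 2(i) and the telescoping series

$$\mu_{\theta_j}-\mu=\sum_{l\ge0}\mu_{\theta_j}(Q_{\theta_j}-Q)Q^l.$$

The positive and negative parts of $\eta_j$ are thus bounded and tight. Along a further subsequence, $\eta_j$ converges weakly to a finite signed measure $\eta$.

**Step 5: the contradiction.** Let $\kappa_\theta(x,\xi)=\mathbb E_\theta[e^{\mathrm i\xi^T\tilde z}\mid x_0=x]$. This function is bounded and continuous, and $|\kappa_{\theta_j}-\kappa_{\theta_0}|\le K\varepsilon_j\|\xi\|V(x)$. Write

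$$
\frac{\tilde c_{\theta_j}-\tilde c}{\varepsilon_j}=\int\frac{\kappa_{\theta_j}-\kappa_{\theta_0}}{\varepsilon_j}\,d\mu+\int\kappa_{\theta_j}\,d\eta_j .
$$

Let a dot denote the derivative at $\theta_0$ in the direction $\dot\theta$, and split $\xi=(\xi_1,\xi_2,\xi_3)$ like $\tilde z$. By (18) and Step 4,

$$
\mathrm i\,\mathbb E\big[\xi_3^T\dot Y\,e^{\mathrm i\xi^T\tilde z}\big]+\int\kappa_{\theta_0}(x,\xi)\,\eta(dx)=0
$$

for almost every $\xi$, and hence for every $\xi$ by continuity.

Setting $\xi_2=\xi_3=0$ shows that the Fourier transform of $\eta$ vanishes, so $\eta=0$. Next replace $\xi_3$ by $s\xi_3$, divide by $s$ and let $s\to0$. This gives $\mathbb E[\dot Ye^{\mathrm i(\xi_1^Tx_0+\xi_2^T\mathbf u)}]=0$ for all $\xi_1,\xi_2$. Hence $\mathbb E[\dot Y\mid x_0,\mathbf u]=0$, and $\dot q_l\equiv0$ for all $l$.

Differentiating (19) now gives $\dot g=0$, $\dot M=0$ and $\partial_xM(f)\,\dot f=0$. By (2), $\partial_xM$ is injective everywhere, so $\dot f=0$. Linear independence gives $\dot\theta=0$, a contradiction. This proves (17) and (8).

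**Uniformity in case (a).** Here $K_1$ is an absolute constant. By the bounds of Step 2, $\theta\mapsto c_\theta$ is continuously differentiable into $\mathcal H$. Its derivative at $\theta_0$ is injective by (17), so it is bi-Lipschitz on a ball around $\theta_0$.

For $\theta$ outside this ball with $\|\theta\|\le r_0+1$, (17) keeps $c_\theta$ a fixed distance from $c_{\theta'}$ for all $\theta'$ sufficiently near $\theta_0$. Hence (17), with $r=r_0+1$, holds with one constant for all nearby true parameters. A finite cover completes the proof. ∎

### C. Proof of Theorem 1

Work on the event (8), and let $\varepsilon$ be its right-hand side. Taking $N_0$ large makes $\varepsilon\le1$ as small as needed. Put $\Xi_t=R_t+\varepsilon Z_t$, and note that $\Xi_{t-d}\le2^d\Xi_t$ for $t\ge d$.

We treat $\mathrm{MHE}(\theta)$ for any $\theta$ with $\|\theta-\theta_0\|\le\varepsilon$. Write $y=y_{[k,t]}$, omit the inputs from $\Psi_\theta$, and let $e_k=\hat x_k-x_k$, with $e_k=0$ for $k<0$.

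By (2) and Lemma 1, for small $\varepsilon$,

$$
\|\Psi_\theta(x)-\Psi_\theta(x_k)\|\ge\tfrac\gamma2\|x-x_k\|-K\varepsilon Z_t .\tag{20}
$$

Thus (5) is coercive and attains its minimum on $\mathbb X$. Lipschitz continuity and Lemma 1 also give

$$
\|y-\Psi_\theta(x_k)\|\le K\Xi_t,\qquad \|\bar x_k-x_k\|\le K(\|e_{k-d}\|+\Xi_t).\tag{21}
$$

For $k<d$, the second bound uses $\|\bar x_0-x_0\|\le2^{2L}R_t$.

Since $x_k\in\mathbb X$, we have $J_{\rm on}(\hat x_k)\le J_{\rm on}(x_k)$. The eigenvalues of $W_\theta$ are bounded above and away from zero, so

$$\|y-\Psi_\theta(\hat x_k)\|\le K\big(\sqrt\alpha\,\|\bar x_k-x_k\|+\Xi_t\big).$$

For $\alpha\le1$, (20) and (21) then give $\|e_k\|\le K_2(\sqrt\alpha\,\|e_{k-d}\|+\Xi_t)$. Choose $\alpha_0\le1$ with $K_2\sqrt{\alpha_0}\le2^{-L-2}$. Induction on $k$ yields

$$
\|\hat x_k-x_k\|\le2K_2\Xi_t,\qquad \|\bar x_k-x_k\|\le K\Xi_t .\tag{22}
$$

This proves (10). By Minkowski's inequality, $\mathbb ER_t^2$ and $\mathbb EZ_t^2$ are bounded uniformly in $t$, which gives the last claim. ∎

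### D. Proof of Theorem 2

Keep the notation of Section VII-C. Let $J$ and $J^{\rm m}$ be the two online costs, let $\hat\Psi=\Psi_{\hat\theta}$ and $\hat W=W_{\hat\theta}$, and set $D_k=0$ for $k<0$. In parts 1 and 2, (22) applies to both estimators.

**Part 1, Step 1: near-optimality.** We claim that

$$
J^{\rm m}(\hat x_k)-J^{\rm m}(\hat x_k^{\rm m})\le K\big[\alpha D_{k-d}+\varepsilon Z_t(1+R_t)^2\big]D_k .\tag{23}
$$

Since $J(\hat x_k)\le J(\hat x_k^{\rm m})$, the left side is at most the increment of $J^{\rm m}-J$ from $\hat x_k^{\rm m}$ to $\hat x_k$. Both costs are defined on all of $\mathbb R^n$. It therefore suffices to bound, on the line segment joining these points,

$$
\tfrac12\nabla(J^{\rm m}-J)=\alpha(\bar x_k-\bar x_k^{\rm m})+\big(\partial_x\hat\Psi^T\hat W-\partial_x\Psi^TW\big)(y-\Psi)+\partial_x\hat\Psi^T\hat W(\Psi-\hat\Psi).\tag{24}
$$

Put $\zeta=\varepsilon Z_t(1+R_t)$. On the line segment, (21) and (22) give $\|y-\Psi(x)\|\le K\Xi_t$ and $\varepsilon(1+\|x\|+\|u_{[k,t-1]}\|)\le K\zeta$. By Lemma 1 and (22), the three terms of (24) have norms at most

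$$K\alpha(D_{k-d}+\zeta),\qquad K\min\{1,\zeta\}(R_t+\varepsilon Z_t),\qquad K\zeta .$$

The middle quantity is at most $K\zeta(1+R_t)$. This proves (23).

**Step 2: averaging over the unused noise.** Let $v=\nu_{[t-d+1,t]}\in\mathbb R^\ell$, with $\ell=dp$, and let $\mathcal G=\sigma(x_{[0,t]},u_{[0,t-1]},\nu_{[0,t-d]})$. By Assumptions 4 and 5, $v$ is Gaussian and independent of $\mathcal G$. The two priors, $D_{k-d}$ and $Z_t$ are $\mathcal G$-measurable.

Condition on $\mathcal G$. Let $y^\circ$ and $R^\circ$ be the values of $y$ and $R_t$ at $v=0$. Then $y=y^\circ+S_d^Tv$ and $R^\circ\le R_t\le R^\circ+2\|v\|$. Up to a term independent of $x$, we have $J^{\rm m}(x)=a(x)-v^Ts(x)$, where

$$
a(x)=\alpha\|x-\bar x_k^{\rm m}\|^2+\|y^\circ-\Psi(x)\|_W^2,\qquad s(x)=2S_dW\big(\Psi(x)-\Psi(x_k)\big).
$$

Neither $a$ nor $s$ depends on $v$. By (11), $D_k\le K\|s(\hat x_k)-s(\hat x_k^{\rm m})\|$.

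Suppose first that $\varepsilon Z_t\le1$, and consider the shell $\mathcal B_j=\{j-1\le\|v\|<j\}$ for $j\ge1$. For $v\in\mathcal B_j$, (22) places both estimates in

$$\mathcal S_j=\{x\in\mathbb X:\|x-x_k\|\le Kj(1+R^\circ)\}.$$

By (23), Lemma 3 applies on $\mathcal S_j$ with

$$b=Kj(1+R^\circ),\qquad r=K\big[\alpha D_{k-d}+\varepsilon Z_tj^2(1+R^\circ)^2\big].$$

It gives

$$\int_{\mathcal B_j}D_k\,dv\le Kj^{\ell+2}\big[\alpha D_{k-d}(1+R^\circ)+\varepsilon Z_t(1+R^\circ)^3\big].$$

On $\mathcal B_j$, we have $e^{R_t}\le e^{R^\circ+2j}$, and the density of $v$ is at most $Ke^{-(j-1)^2/(2\sigma_\nu^2)}$. Summing over $j$ and using $1+R^\circ\le e^{R^\circ}$ yields

$$
\mathbb E\big[D_ke^{R_t}\mid\mathcal G\big]\le K\big[\alpha D_{k-d}e^{2R^\circ}+\varepsilon Z_te^{4R^\circ}\big].\tag{25}
$$

If instead $\varepsilon Z_t>1$, then (22) gives $D_k\le K\varepsilon Z_t(1+R_t)$, and (25) follows directly.

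**Step 3: the recursion.** Let $U_k=\mathbb E[D_ke^{R_{k+L}}]$, with $U_k=0$ for $k<0$. For $k\ge d$, (9) gives

$$2R^\circ\le R_{t-d}+2\sum_{j=t-d}^{t-1}\|\omega_j\|.$$

Assumption 4 implies $\mathbb E[e^{h\|\omega_j\|}\mid\mathcal F_j]\le2e^{h^2\pi_2/4}$ for every $h>0$. Moreover, $\omega_j$ is $\mathcal F_{j+1}$-measurable and $D_{k-d}e^{R_{t-d}}$ is $\mathcal F_{t-d}$-measurable. Successive conditioning therefore gives $\mathbb E[D_{k-d}e^{2R^\circ}]\le KU_{k-d}$.

The weights in (9) sum to at most two. By Jensen's inequality and the Cauchy–Schwarz inequality,

$$\mathbb Ee^{8R_t}\le\sup_j\mathbb E\,e^{16(\|\omega_{j-1}\|+\|\nu_j\|)}\le K.$$

Since $\mathbb EZ_t^2\le K$, it follows that $\mathbb E[Z_te^{4R^\circ}]\le K$. Taking expectations in (25), we obtain

$$U_k\le K_3(\alpha U_{k-d}+\varepsilon).$$

Reduce $\alpha_0$ so that $K_3\alpha_0\le1/2$. Induction gives $\mathbb ED_k\le U_k\le2K_3\varepsilon$ for all $k$. Finally, by (22) and Young's inequality,

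$$
D_k^2\le KD_k(R_t+\varepsilon Z_t)\le KD_ke^{R_t}+\tfrac12D_k^2+K\varepsilon^2Z_t^2.\tag{26}
$$

Hence $\mathbb ED_k^2\le K\varepsilon$, which proves (12).

**Part 2.** Let $J^0$ and $\hat x_k^0$ be the cost and estimate of the MBMHE with zero prior weight. We compare each of $\hat x_k$ and $\hat x_k^{\rm m}$ with $\hat x_k^0$.

With $J^0$ in place of $J^{\rm m}$, the first term of (24) becomes $\alpha(\bar x_k-x)$, or $\alpha(\bar x_k^{\rm m}-x)$. Its norm is at most $K\alpha\Xi_t$ by (22). Thus (23) holds with the bracket replaced by $(\varepsilon+\alpha)Z_t(1+R_t)^2$.

The cost $J^0$ contains no prior, and Lemma 3 lets the competing point depend arbitrarily on $v$. Step 2 therefore applies with $v=\nu_{[k,t]}$, for which (11) follows from (2). Together with (26) and the moment bounds of Step 3, it bounds the first two moments of each distance to $\hat x_k^0$ by $K(\varepsilon+\alpha)$. The triangle inequality completes this part.

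**Part 3.** Solving the quadratic problem (5) gives, for $k\ge1$,

$$\hat x_k=T_\theta\hat x_{k-1}+E_\theta w_k,\qquad w_k=(y_{[k,t]},u_{[k-1,t-1]}),$$

for $\mathrm{MHE}(\theta)$, with $T_{\theta_0}=T$. Since $G$ has full column rank, $T_\theta$ and $E_\theta$ are Lipschitz near $\theta_0$. The same formula for the first window gives $(\mathbb ED_0^2)^{1/2}\le K\varepsilon$.

Choose a norm in which $T$ is a strict contraction. For small $\varepsilon$, $T_{\hat\theta}$ is also a contraction in this norm, with a factor bounded away from one. By Assumption 4, $w_k$ is bounded in $L^2$, and hence so is $\hat x_k^{\rm m}$. Now

$$\hat x_k-\hat x_k^{\rm m}=T_{\hat\theta}(\hat x_{k-1}-\hat x_{k-1}^{\rm m})+(T_{\hat\theta}-T)\hat x_{k-1}^{\rm m}+(E_{\hat\theta}-E_{\theta_0})w_k .$$

The last two terms have $L^2$ norm at most $K\varepsilon$. Summing the geometric series proves the claim. ∎

### E. Proof of Theorem 3

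The first and third outputs at time $0$ and the third output at time $1$ are linear in the initial state. Their noise-free values determine it, uniformly in $\beta\in[1,2]$. This gives both parts of (2). The other assumptions are immediate.

**Step 1: the online record does not reveal $\beta$.** The pairs $(x_k^{(1)},\tau x_k^{(2)})$, $k\ge0$, are i.i.d. $\mathcal N(0,I_2)$ for every $\beta$. Hence the outputs are i.i.d., with a positive continuous density that does not depend on $\beta$.

**Step 2: the MBMHE jumps.** Since $f(0,u)=0$ and $f^2\equiv0$, all priors vanish. The variables $z=x^{(1)}$ and $s=\tau x^{(2)}$ separate from $x^{(3)}$ in (5). Writing $y=y_k$, they minimize

$$\alpha z^2+\alpha(1+\beta^2)s^2+(y^{(1)}-z-s)^2+\big(y^{(2)}-\sqrt{1+z^2}\big)^2+(y^{(3)}-s)^2 .$$

Put

$$\kappa_\beta=\frac1{1+\alpha(1+\beta^2)},\qquad w_\beta=y^{(1)}-\kappa_\beta y^{(3)},\qquad a_\beta=1+\alpha+\frac1{1+\kappa_\beta}<2+\alpha .$$

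Minimizing over $s$ leaves, up to a constant,

$$a_\beta z^2-\frac{2w_\beta z}{1+\kappa_\beta}-2y^{(2)}\sqrt{1+z^2}.$$

Comparison of $z$ with $-z$ shows that a global minimizer satisfies $w_\beta z\ge0$. It also satisfies the stationarity condition

$$z\Big(a_\beta-\frac{y^{(2)}}{\sqrt{1+z^2}}\Big)=\frac{w_\beta}{1+\kappa_\beta}.$$

If $w_\beta\ne0$, then $z$ is nonzero and has the sign of $w_\beta$, so the bracket is positive. If also $y^{(2)}\ge\bar y:=\sqrt2(2+\alpha)$, this forces $|z|>1$.

Take $\beta_0=1$ and $\beta_1=1+hN^{-1/2}$, with $h\in(0,1]$ fixed below. Define

$$\mathcal E_k=\big\{1\le y_k^{(3)}\le2,\quad \bar y\le y_k^{(2)}\le\bar y+1,\quad \kappa_{\beta_1}y_k^{(3)}<y_k^{(1)}<\kappa_{\beta_0}y_k^{(3)}\big\}.$$

This region of outputs lies in a fixed compact set and has volume at least $\kappa_{\beta_0}-\kappa_{\beta_1}$. Since $\alpha>0$, the derivative of $\kappa_\beta$ is bounded away from zero on $[1,2]$. By Step 1, $\mathbb P(\mathcal E_k)\ge2\underline KN^{-1/2}$ for some $\underline K>0$ that depends only on $\alpha$ and $h$.

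On $\mathcal E_k$, the first coordinate of the MBMHE is below $-1$ for $\beta_0$ and above $1$ for $\beta_1$. No point is within distance one of both estimates.

**Step 3: the offline data cannot separate the two plants.** We use Le Cam's two-point method [21]. Fix the offline data, and let $p_{i,k}$ be the online probability under $\beta_i$ that $\|\tilde x_k-\hat x_k^{\rm m}\|\ge1$. By Steps 1 and 2,

$$p_{0,k}+p_{1,k}\ge2\underline KN^{-1/2}\quad\text{for all }k.$$

Hence the two offline events $\mathcal A_i=\{\limsup_kp_{i,k}\ge\underline KN^{-1/2}\}$ cover the sample space.

Let $\mathbb P_i$ be the law of the offline data under $\beta_i$. Revealing all offline states can only increase the Kullback–Leibler divergence. The two plants have the same offline initial law and the same unit noise covariances. Their maps $f$ and $g$ differ by at most $K(\beta_1-\beta_0)\|x\|$, and the states have bounded second moments. The chain rule therefore gives

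$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le KN(\beta_1-\beta_0)^2=Kh^2.$$

By Pinsker's inequality, a small fixed $h$ makes the total variation distance at most $1/3$. Then $\mathbb P_0(\mathcal A_0)+\mathbb P_1(\mathcal A_1)\ge2/3$, so $\mathbb P_i(\mathcal A_i)\ge1/3$ for some $i$. On $\mathcal A_i$, (14) follows from $\mathbb E\|\tilde x_k-\hat x_k^{\rm m}\|^q\ge p_{i,k}$. ∎
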